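# The Sample Complexity of Strongly List Replicable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning (RL) algorithm is *strongly $k$-list replicable* if, in each environment, the whole sequence of policies that it executes and returns is likely to be one of $k$ sequences. Zhang et al. (2025) showed that polynomial $k$ and polynomial sample complexity are compatible in tabular RL. We determine how far their sample complexity can be reduced. With $S$ states, $A$ actions, horizon $H$, accuracy $\epsilon$ and $\log k\le SH$, every such algorithm needs $\Omega(S^2AH^4/(\epsilon^2\log k))$ episodes. Once $A\ge H^3/\epsilon^2$, it needs $\Omega(S^2AH^5/(\epsilon^2\log k))$. The extra factor of $H$ is a cost of exploration: it disappears with a generative model, and it has no counterpart in ordinary PAC RL. We also give an algorithm that matches these bounds up to powers of $H$ and logarithms for all $\epsilon\le1$. For $\epsilon\le1/\mathrm{poly}(H)$ it attains the first rate with few actions and the second with many, up to logarithms. The lower bound comes from a lemma stating that a learner with few traces cannot direct its samples toward favorable state-action pairs, even when those pairs are statistically easy to recognize.

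## 1 Introduction

Two runs of a learning algorithm see different samples and usually give different answers. List replicability (Dixon et al., 2023; Chase et al., 2023) limits this variation by asking that the answer lie, with high probability, in a short list determined by the environment.

Zhang et al. (2025) introduced two versions of this requirement for RL. The *weak* version constrains the returned policy. The *strong* version constrains the *trace*, which also records the policy executed in each episode. They gave a strongly list replicable algorithm with $O(S^3AH^3)$ traces and proved a lower bound on the list size. With their parameters the algorithm runs $\tilde O(S^{10}A^3H^{17}/(\epsilon^3\delta^2))$ episodes, where $\delta$ is the failure probability. Without replicability, the optimal number is $\tilde\Theta(SAH^3/\epsilon^2)$ (Domingues et al., 2021; Zhang et al., 2024).

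We ask how much of this gap is necessary. Some of it should be, since list replicable estimation of coin biases already costs extra samples (Chen et al., 2026). We find a second cost, which arises because the constraint applies to the policies used for exploration.

**Theoretical Contributions.** Throughout the paper,
$$\lambda=1+\frac{SH}{\log k}.$$
Our main result is a lower bound that holds for every list size.

**Theorem 1.1** (Informal version of Theorem 5.1). *A strongly $k$-list replicable algorithm that returns an $\epsilon$-optimal policy needs*
$$\Omega\left(\lambda\frac{SAH^3}{\epsilon^2}+\min\left\{\lambda\frac{SAH^4}{\epsilon^2},\ \frac{S^2A^2H^2}{\log k}\right\}\right)$$
*episodes, even if it may fail with probability $1/2$.*

Our second result is an upper bound of the same shape.

**Theorem 1.2** (Informal version of Theorem 7.2 and Corollary 6.3). *There is an absolute constant $b$ such that, for $\epsilon\le1$ and every $k\ge k_0=\tilde O(S^2AH/\delta^3)$, strong $k$-list replicability is achievable with*
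$$\tilde O\left(\lambda\frac{SAH^3}{\epsilon^2}+\min\left\{\lambda\frac{SAH^4}{\epsilon^2},\ \frac{S^2A^2H^b}{\log k}\right\}+\lambda\frac{SAH^b}{\epsilon}\right)$$
*episodes. With a generative model, $\tilde O(\lambda SAH^4/\epsilon^2)$ queries suffice.*

For $k_0\le k\le e^{SH}$ and $\epsilon\le H^{-b}$, the two theorems give the following optimal rates, up to logarithmic factors.

| Setting | Episodes |
|---|---|
| Generative model, counting $H$ queries as one episode | $S^2AH^4/(\epsilon^2\log k)$ |
| Online, $A\le H^{-b}/\epsilon^2$ | $S^2AH^4/(\epsilon^2\log k)$ |
| Online, $A\ge H^3/\epsilon^2$ | $S^2AH^5/(\epsilon^2\log k)$ |

Three further consequences do not require $\epsilon$ to be this small.

1. *Sample-optimal RL is necessarily unstable.* An algorithm within a factor $F$ of the rate $SAH^3/\epsilon^2$ has $\exp(\Omega(SH/F))$ traces. Zhang et al. (2025) observed exponential list size for greedy planning. Theorem 1.1 shows that every algorithm with the optimal rate has exponentially many traces.
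2. *Online learning is harder than learning from a simulator.* In ordinary PAC RL the two settings need the same number of transitions, up to logarithms. Here they differ by a factor $\tilde\Omega(H)$ whenever $A\ge H^3/\epsilon^2$ and $k_0\le k\le e^{SH}$. If $\epsilon$ is a small constant times $H$, this takes only $O(H)$ actions.
3. *Strong list replicability costs more than weak.* Every algorithm is weakly $A^{SH}$-list replicable. At the same list size, the strong version needs $\tilde\Omega(SAH^4/\epsilon^2)$ episodes when $A\ge H^3/\epsilon^2$.

Theorem 1.2 concerns samples only, and the algorithm is not computationally efficient. Our proof gives $b=28$, which we have not optimized. The bound therefore improves on that of Zhang et al. (2025) in $S$, $A$, $\epsilon$ and $\delta$, but its lower-order term has a higher power of $H$. Also, our $k_0$ grows with $1/\delta$, whereas their list size does not.

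## 2 Related Work

Chen et al. (2026) proved that $k$-list replicable estimation of $d$ coin biases takes $\tilde\Theta(d^2/(\epsilon^2\log k))$ tosses. Our factor $\lambda$ is the analogue of their overhead $d/\log k$. Their lower bound applies a Sperner-type lemma to an output that estimates every coin. A policy names only one action per state, so their argument does not say how often the other actions must be tried, or what it costs to reach them.

Karbasi et al. (2023) and Eaton et al. (2023) studied RL under shared-seed replicability (Impagliazzo et al., 2022). Hopkins et al. (2025) made the *returned policy* replicable with $\tilde O(S^2A\,\mathrm{poly}(H)/\epsilon^2)$ samples, using exploration that is not itself replicable. In our normalization, their lower bounds are $\tilde\Omega(S^2H^3/\epsilon^2)$ episodes in general and $\tilde\Omega(S^2AH^4/\epsilon^2)$ queries for algorithms that sample all state-action pairs equally. Our lower bound concerns traces and places no restriction on sampling. Our upper bound shows that $\tilde O(S^2A\,\mathrm{poly}(H)/\epsilon^2)$ samples still suffice when the whole trace is constrained.

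The closest lower bound technique is due to Deb and Banerjee (2026), who study the regret of bandit algorithms with replicable action sequences. They use a fixed prefix of each arm's rewards, orthogonality of scores along a fixed action sequence, and integration by parts over the parameters. Lemma 5.2 uses the same ingredients. In our setting the trace does not determine the visit counts, there is no shared seed, and the list guarantee can fail with constant probability. The identity behind the lemma is of the kind used in fingerprinting codes (Steinke and Ullman, 2015). Our hard instance adds episode-ending actions to a standard chain with exit probability $1/H$ (see Xie et al., 2021).

For the upper bound, we compose randomized choices whose laws barely depend on the sample and then apply correlated sampling, following Bun et al. (2023) and Banihashem et al. (2026). To obtain a list, we use the exponential races of Li and El Gamal (2018) and Li and Anantharam (2021), and the seed reduction of Newman (1991). Our planner combines variance-aware pessimism (Xie et al., 2021) with the exponential mechanism for scores of unequal sensitivity (McSherry and Talwar, 2007; Raskhodnikova and Smith, 2016). Our exploration routine borrows inverse-count rewards from Ménard et al. (2021) and small simultaneous multiplicative updates from Young (2001).

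## 3 Preliminaries

**Notations.** The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants with subscripts are fixed. Let $\iota=C_0\log(2SAH^2/(\epsilon\delta))$ for a large $C_0$. The notation $\tilde O$ hides powers of $\iota$ and never hides $\log k$. We write $u=e^{\pm\gamma}v$ if $|\log(u/v)|\le\gamma$. In formal statements, *with high probability* means except with probability $\delta/200$.

**Markov Decision Process.** An MDP $M$ has $S$ states, $A\ge2$ actions, levels $0,\dots,H-1$, a fixed initial state $s_0$, known rewards $r_h(s,a)\in[0,1]$ and unknown transitions $P_h(\cdot\mid s,a)$. After the last level it enters a terminal state of value zero. A policy $\pi$ assigns an action to each state and level. It is $\epsilon$-optimal if its expected total reward $V^\pi$ is at least $V^*-\epsilon$. When we execute a randomized policy, we first sample a deterministic policy from it, and that policy is what enters the trace.

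**Interacting with the MDP.** Online, the learner announces a policy in each episode and observes its trajectory. With a generative model, it queries a *triple* $(s,a,h)$ and observes a next state. In both cases we give each triple an infinite *tape* of independent next states. The $i$-th visit to a triple reads the $i$-th entry of its tape.

**List Replicability in RL.** The trace of a run is its sequence of executed policies (or queries), followed by the returned policy. An algorithm is a *$(k,\epsilon,\delta)$-learner* if every $M$ has a set $\mathrm{Trace}(M)$ of at most $k$ traces such that, with probability at least $1-\delta$, the trace lies in $\mathrm{Trace}(M)$ and the returned policy is $\epsilon$-optimal. This is the guarantee achieved by Zhang et al. (2025). We may take $\mathrm{Trace}(M)$ to be the $k$ most likely traces with an $\epsilon$-optimal output, so that it depends measurably on $M$.

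## 4 Overview of New Techniques

**Few Traces Prevent Selective Sampling.** Suppose that $J$ triples each have an unknown parameter, and the learner selects some of them after seeing at most $n$ samples from each. If the selection is correlated with the parameters, it is also correlated with the sampling noise. A selection made by one of $k$ fixed traces cannot be very correlated with the noise, by a union bound. Consequently the selection is nearly unrelated to the parameters until $n$ is about $J/\log k$ times the usual sample size for one triple.

**Two Applications.** First, hide one slightly better action at each of $\Theta(SH)$ state-level pairs. The learner cannot single out these actions early, so it must try a constant fraction of *all* triples about $\lambda H^3/\epsilon^2$ times. If every episode supplies $H$ useful samples, this gives the first term of Theorem 1.1.

Second, let many actions end the useful part of the episode with constant probability. An ordinary learner recognizes these actions quickly and avoids them. For a learner with $k$ traces, avoiding them is a selection among $\Theta(SAH)$ triples, which takes about $SAH/\log k$ samples from each. Until then, its episodes supply only $O(1)$ samples each toward the required total. This gives the second term.

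**The Algorithm.** We limit the number of random choices that depend on the data. Planning takes $SH$ choices, and finding policies that reach all relevant *states* takes $\tilde O(S\,\mathrm{poly}(H))$. Those policies give the $H^5$ rate. Policies that cover all relevant *triples* efficiently give the $H^4$ rate, but finding them takes $\tilde O(SA\,\mathrm{poly}(H))$ choices. The minimum in Theorem 1.2 picks the cheaper option.

## 5 Hardness Result

**Theorem 5.1.** *Let $S\ge3$, $H\ge4$, $SH\ge C$, $0<\epsilon\le cH$ and $k\ge2$. For every online $(k,\epsilon,1/2)$-learner, there is an MDP on which its expected number of episodes is at least*
$$c\left(\lambda\frac{SAH^3}{\epsilon^2}+\min\left\{\lambda\frac{SAH^4}{\epsilon^2},\ \frac{S^2A^2H^2}{\log k}\right\}\right).$$
*With a generative model, the corresponding bound is $c\lambda SAH^4/\epsilon^2$ queries.*

We first formalize the selection principle. Let
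$$\nu=\tfrac13\delta_0+\tfrac13\delta_1+\tfrac13\mathrm{Unif}(0,1),$$
where $\delta_0$ and $\delta_1$ are point masses. Fix a set $\mathcal J$ of $J$ triples. For $\theta\in[0,1]^{\mathcal J}$, let $M_\theta$ be an MDP in which each $j\in\mathcal J$ has next-state law $P_j^{\theta_j}$, and nothing else depends on $\theta$. Assume that $t\mapsto P_j^t$ is continuously differentiable, has constant support, and has Fisher information $\sum_{s'}(\partial_tP_j^t(s'))^2/P_j^t(s')\le\sigma^2$.

An *$n$-early marking rule* watches a run and permanently marks triples of $\mathcal J$, subject to two conditions:

1. Whether it marks a level-$h$ triple at a given moment is a fixed function of the trace so far and the level-$h$ states visited so far.
2. When it marks a triple, at most $n$ entries of that triple's tape have been read.

The learner may keep sampling a triple after it is marked.

**Lemma 5.2.** *Draw $\theta\sim\nu^{\mathcal J}$ and run a $(k,\epsilon,\delta)$-learner on $M_\theta$, where $k\ge2$. Fix an $n$-early marking rule. Let $N_0$ and $N_1$ count the marked triples with $\theta_j=0$ and $\theta_j=1$. Outside an event of probability $0.03$, if the trace lies in $\mathrm{Trace}(M_\theta)$, then*
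$$|N_1-N_0|\le C\left(\sqrt J+\sigma\sqrt{nJ\min\{J,\log k\}}\right).$$

**The Hard Instances.** There are two absorbing states, $s_{\rm good}$ and $s_{\rm bad}$, and $m=S-2$ ordinary states. Let $G=\lfloor H/4\rfloor$ and $\Delta=1000\epsilon/H\le1/2$. A *cell* is an ordinary state at one of the levels $1,\dots,G$. There are $D=mG=\Theta(SH)$ cells.

The initial state is ordinary and moves to a uniform ordinary state at level $1$. After level $G$ the state never changes. The reward is $1$ in $s_{\rm good}$ at levels greater than $G$, and $0$ elsewhere.

Independently for each cell $i$, choose a uniform ordered pair $(a_i,a_i')$ of distinct actions and draw $x_i\sim\nu$. Set $y_{i,a}=0$ for these two actions, and draw $y_{i,a}\sim\nu$ independently for the others. Action $a$ in cell $i$ has transitions
$$P(s_{\rm good})=\frac{1+\Delta x_i\mathbf 1[a=a_i]}{2H},\qquad P(s_{\rm bad})=\frac{1-\Delta x_i\mathbf 1[a=a_i]}{2H}+\frac{y_{i,a}^2}{2}.$$
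The remaining probability, which is at least $1/4$, is spread uniformly over the ordinary states.

Theorem 5.1 follows by applying Lemma 5.2 to the parameters $x$ and then to the parameters $y$. Both proofs are in Appendix A.

## 6 Stable Planning

A *staged algorithm* works in rounds. In each round it executes a batch of policies (or queries), determined by earlier messages and by coins independent of the data. It then produces a *message* through successive random *draws* from finite sets. The law of a draw may depend on all data and earlier draws. The returned policy is a function of the messages.

For the analysis, each draw has a *reference law* of full support that depends only on $M$ and the earlier draws. We always obtain it by replacing estimates with the true quantities. A draw is *$\gamma$-stable* if its law is pointwise within a factor $e^{\pm\gamma}$ of the reference law.

**Lemma 6.1.** *Let $\ell\ge1$. Consider a staged algorithm with $R+1$ rounds and at most $e^{O(\iota)}$ samples, making at most $m_t$ draws in round $t$. Let $\gamma_t\le1$ satisfy*
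$$4m_t\gamma_t^2\le\ell/R^4\quad(t\le R),\qquad 4m_{R+1}\gamma_{R+1}^2\le\ell.$$
*Suppose that on every $M$, with probability at least $1-\delta/40$, all draws of every round $t$ are $\gamma_t$-stable and the output is $\epsilon/2$-optimal. Then there is a $(k_1e^{8\ell},\epsilon,\delta)$-learner with the same sample bound, where $k_1=CS^2AH\iota/\delta^3$.*

From now on, set $k_0=e^8k_1$, assume $k\ge k_0$, and take $\ell=\frac18\log(k/k_1)$. Then $\ell\ge1$ and $\log k=O(\iota\ell)$.

Given a loss $\phi$ on a set of size at most $e^\iota$, let $\mathrm{Select}(\phi)$ draw an element with probability proportional to $\exp(-4\iota\,\mathrm{clip}(\phi))$, where the loss is clipped to $[0,1]$. Two properties are immediate.

- **(S1)** If $\min\phi\le1/2$, the selected element has $\phi<1$ except with probability $e^{-\iota}$.
- **(S2)** Changing each clipped loss by at most $\xi$ changes each probability by a factor $e^{\pm8\iota\xi}$.

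**Algorithm 1: Stable Planning**

*Input:* a parameter $\gamma\le c$; a set $U$ of ignored state-level pairs; and, for each triple $(s,a,h)$ with $(s,h)\notin U$, a number $n(s,a,h)\in[1,e^{\iota/2}]$ and $\lceil n(s,a,h)\iota/\gamma^2\rceil$ independent samples.

Set $V_H=0$. For $h=H-1,\dots,0$ and each state $s$:

1. If $(s,h)\in U$, set $V_h(s)=0$ and $\pi_h(s)=1$, and skip the remaining steps.
2. For each action $a$, let $\hat q_a$ be $r_h(s,a)$ plus the sample mean of $V_{h+1}$, and let $\hat\sigma_a$ be the sample standard deviation of $V_{h+1}$. With $n=n(s,a,h)$, put $\hat\beta_a=\hat\sigma_a/\sqrt n+H/n$ and $\hat\psi_a(v)=(\hat q_a-v)/\hat\beta_a$.
3. Let $v$ range over a grid of $[-6H,H]$ with mesh $He^{-\iota/2}/2$. Draw $(a,v)$ by Select with loss $\max\{3-\hat\psi_a(v),\ \max_{a'}\hat\psi_{a'}(v)-3\}$.
4. Set $\pi_h(s)=a$ and $V_h(s)=\max\{v,0\}$.

Consider the trajectory of an optimal policy. Let $\tau$ be the first level at which it is in $U$, with $\tau=H$ if there is none, and let $\tau'\le\tau$ be any stopping time. Define
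$$\Xi=\mathbb E\sum_{h<\tau}\frac1{n(s_h,a_h,h)},\qquad \Xi'=\mathbb E\sum_{h<\tau'}\frac1{n(s_h,a_h,h)}.$$

**Lemma 6.2.** *With high probability, all draws of Algorithm 1 are $O(\iota\gamma)$-stable and*
$$V^*-V^\pi\le CH\left(\Pr[\tau<H]+\sqrt{\Xi'}+\sqrt{H\,\Xi\Pr[\tau'<\tau]}+\Xi\right).$$

**Corollary 6.3.** *For $\epsilon\le H$ and $k\ge k_0$, there is a $(k,\epsilon,\delta)$-learner that makes a fixed sequence of $\tilde O(\lambda SAH^4/\epsilon^2)$ generative queries.*

The proofs are in Appendix B.

## 7 Strongly $k$-list Replicable RL Algorithm

We describe exploration for a general layered MDP with $H$ layers and $X$ states in total. State $x$ lies in layer $h(x)$ and has $A_x\le A$ actions. Let $Y=\sum_xA_x$. The inputs are $\gamma\le1/(2H)$ and a tolerance $\theta\in(0,1)$ with $HY/\theta\le e^{\iota/2}$. Set
$$\alpha=\lceil H\log(eA)\rceil,\quad \eta=\frac1{2\alpha H},\quad T=\left\lceil\frac{12\iota}\eta\right\rceil,\quad \kappa=\frac\theta{1400Y},\quad \Lambda=6000HX,$$
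$$\gamma_0=\frac{c\gamma}{\iota H^2},\qquad n_0=\frac{CH\iota}{\gamma_0^2},\qquad W=\left\lceil\frac{16Hn_0}\kappa\right\rceil.$$

A state can be *promoted* repeatedly. Before its first promotion it is *unknown* and has weight $w(x)=2(H-h(x))$. After $i\ge1$ promotions it is *known* and has weight $w(x)=e^{-\eta i}$. Define
$$Q(x,a)=w(x)+\mathbf 1[x\text{ known}]\,P(x,a)V,\qquad V(x)=\Big(\frac1{A_x}\sum_aQ(x,a)^\alpha\Big)^{1/\alpha},\tag{1}$$
where $P(x,a)V$ is the mean of $V$ at the next state. Let $\Phi$ be the value of $V$ at the initial state, and let $\pi_w(a\mid x)\propto Q(x,a)^{\alpha-1}$. Write $d^\pi(x)$ for the probability that $\pi$ reaches $x$ with all earlier states known.

Finally, $\mathrm{Round}(u)$ is Select on the powers of two $v\in[1,e^\iota]$, with loss $|\log_2(v/u)|$.

**Algorithm 2: Stable Exploration**

Start with all states unknown. Each of $T$ iterations builds a randomized policy $\tilde\pi$, which plays action $1$ wherever it has not been defined.

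1. *Estimate.* For each earlier iteration's policy and each layer, run $W$ episodes of that policy with a uniform action in that layer. For known $x$, estimate $P(x,a)$ from the first $\lceil n_0/w(x)\rceil$ new samples. Use these estimates in (1) to obtain $\hat V$, $\hat\Phi$ and an estimate $\hat\pi$ of $\pi_w$.
2. *Sparsify.* Go through the layers in order. For each, run the current $\tilde\pi$ for $W$ episodes to obtain empirical frequencies $\hat d$ for $d^{\tilde\pi}$. For each known $x$ in the layer, draw
$$m(x)=\mathrm{Round}\big(1+\Lambda\hat d(x)\hat V(x)/(\hat\Phi+\theta)\big).$$
Then draw $m(x)$ independent actions from $\hat\pi(\cdot\mid x)$, and let $\tilde\pi(\cdot\mid x)$ be their empirical distribution.
3. *Promote.* Run $\tilde\pi$ for $W$ episodes to obtain a new $\hat d$. Promote every $x$ with $\mathrm{Round}\big(1+\hat d(x)w(x)/(\kappa A_x)\big)\ge8$.

Missing samples are filled in arbitrarily. If the numbers $m(x)$ in a layer sum to more than $4(X+e\Lambda)$, they are all replaced by $1$. We will show that both cases are unlikely.

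**Lemma 7.1.** *Algorithm 2 has $\tilde O(H^3)$ rounds, makes $O(HX)$ draws per round, and runs $\tilde O(H^{11}Y/(\theta\gamma^2))$ episodes. Its messages determine a mixture of policies $\mu$, a set of states $U$, and numbers $\rho(x)\ge c\theta/(\iota Y)$ for $x\notin U$. With high probability, all draws are $\gamma$-stable and the following hold.*

1. *The mixture $\mu$ reaches each $x\notin U$ with probability at least $A_x\rho(x)$.*
2. *Every policy enters $U$ with probability at most $2\theta$.*
3. *Under every policy, the expected sum of $1/\rho(x)$ over the states visited before entering $U$ is at most $C\iota Y$.*

The final algorithm runs Algorithm 2 once or twice, collects one more batch of episodes, and calls Algorithm 1. Appendix C gives its parameters and the proofs.

**Theorem 7.2.** *For $\epsilon\le1$ and $k\ge k_0$, there is an online $(k,\epsilon,\delta)$-learner whose number of episodes is*
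$$\tilde O\left(\lambda\frac{SAH^3}{\epsilon^2}+\min\left\{\lambda\frac{SAH^4}{\epsilon^2},\ \frac{S^2A^2H^{28}}{\log k}\right\}+\lambda\frac{SAH^{28}}\epsilon\right).$$

## 8 Conclusion

Restricting an RL algorithm to $k$ traces multiplies its sample complexity by at least about $SH/\log k$. With many actions, it also prevents the algorithm from using its episodes fully, which costs another factor of $H$.

Our bounds place the transition between the two rates at $A=\epsilon^{-2}$, up to powers of $H$. They do not determine the exact rate inside that window, or the exact power of $H$ at constant $\epsilon$. It is also open whether these sample bounds can be attained in polynomial time, or with a list size independent of $\delta$.

## References

- K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.
- B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.
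- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable. STOC 2023.
- Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS 2023.
- M. Chen, A. Bastan, A. Pavan, N. V. Vinodchandran. The price of list replicability: tight bounds for bias estimation. arXiv:2611.04532, 2026.
- R. Deb, A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944, 2026.
- P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. NeurIPS 2023.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT 2021.
- E. Eaton, M. Hussing, M. Kearns, J. Sorrell. Replicable reinforcement learning. NeurIPS 2023.
- M. Hopkins, S. Liu, C. Ye, Y. Yoshida. From generative to episodic: sample-efficient replicable reinforcement learning. arXiv:2507.11926, 2025.
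- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
- A. Karbasi, G. Velegkas, L. F. Yang, F. Zhou. Replicability in reinforcement learning. NeurIPS 2023.
- C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT 2009.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. ICML 2021.
- I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.
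- S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.
- T. Xie, N. Jiang, H. Wang, C. Xiong, Y. Bai. Policy finetuning: bridging sample-efficient offline and online reinforcement learning. NeurIPS 2021.
- N. E. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.
- B. Zhang, M. Chen, A. Pavan, N. V. Vinodchandran, L. F. Yang, R. Wang. List replicable reinforcement learning. arXiv:2512.00553, 2025.
- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT 2024.

## A Missing Proofs in Section 5

**Proof of Lemma 5.2.** Let $\mathcal T$ be the set of marked triples. Let $Y_j$ be the first $n$ entries of tape $j$, and let $f_{j,t}$ be their probability mass function when $\theta_j=t$. Define
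$$Z_j=\mathbf 1[0<\theta_j<1]\ \partial_t\log f_{j,t}(Y_j)\big|_{t=\theta_j},\qquad \xi_j=\mathbf 1[\theta_j=1]-\mathbf 1[\theta_j=0]-Z_j.$$
Then $\mathbb E[Z_j\mid\theta]=0$ and $\mathbb E[Z_j^2\mid\theta]\le n\sigma^2$. Moreover,
$$N_1-N_0=\sum_{j\in\mathcal T}\xi_j+\sum_{j\in\mathcal T}Z_j.$$
We bound the first sum by ordering the triples by marking time, and the second by ordering them by level.

*The first sum.* For every value $y$,
$$\mathbb E\big[\xi_j\mathbf 1[Y_j=y]\big]=\frac13\Big(f_{j,1}(y)-f_{j,0}(y)-\int_0^1\partial_tf_{j,t}(y)\,dt\Big)=0.$$
Let $\mathcal G_j$ be generated by $Y_j$, the learner's coins, and the parameters and complete tapes of all other triples. By independence, $\mathbb E[\xi_j\mid\mathcal G_j]=0$.

For $i\ne j$, write $i\prec j$ if both are marked and $i$ is marked first, with ties broken in a fixed order. Given $\mathcal G_j$, we can simulate the run until it ends or requests entry $n+1$ of tape $j$. If $j$ is ever marked, it is marked by then. Hence $\mathbf 1[i\prec j]\xi_i$ is $\mathcal G_j$-measurable, and $\mathbb E[\mathbf 1[i\prec j]\xi_i\xi_j]=0$. All cross terms therefore vanish, and
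$$\mathbb E\Big(\sum_{j\in\mathcal T}\xi_j\Big)^2\le J(1+n\sigma^2).$$
With probability at least $0.99$, the first sum has absolute value at most $10\sqrt{J(1+n\sigma^2)}$.

*The second sum.* Fix $\theta$ and a trace in $\mathrm{Trace}(M_\theta)$. Replay this trace on the tapes, and let $e_j$ indicate that the replay marks $j$. The level-$h$ states of the replay depend only on tapes of lower levels. Thus $e_j$ depends only on tapes of levels below that of $j$.

We use the inequality $e^{u-u^2/2}\le1+u+u^2/2$, valid for all real $u$, as in Bercu and Touati (2008). Revealing the tapes in order of level gives, for every real $t$,
$$\mathbb E\exp\Big(t\sum_je_jZ_j-\frac{t^2}2\sum_j(Z_j^2+n\sigma^2)\Big)\le1.$$
Take $t=\pm\sqrt{\log k/(Jn\sigma^2)}$. By Markov's inequality and a union bound, with probability at least $0.99$ all traces in the list satisfy
$$|t|\,\Big|\sum_je_jZ_j\Big|\le\log(200k)+\frac{t^2}2\sum_j(Z_j^2+n\sigma^2).$$
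Also, $\sum_jZ_j^2\le100Jn\sigma^2$ with probability at least $0.99$.

If the actual trace is in the list, the run equals the replay of that trace. The second sum then has absolute value at most $C\sigma\sqrt{nJ\log k}$. By Cauchy–Schwarz, it is also at most $10\sigma J\sqrt n$. Combining the bounds proves the lemma. ∎

**Proof of Theorem 5.1.** Draw an MDP as in Section 5. We show that the number of episodes meets the bound with probability at least $1/4$ over the MDP and the run, which suffices. Call a run *successful* if its trace is in the list and its output $\pi$ is $\epsilon$-optimal. Put
$$L=\log k,\qquad \lambda_0=\frac D{\min\{D,L\}}=\Theta(\lambda),\qquad n=\left\lfloor\frac{c_1\lambda_0H}{\Delta^2}\right\rfloor=\Theta\Big(\frac{\lambda H^3}{\epsilon^2}\Big),$$
where $c_1$ is small. The hypotheses allow us to assume that $D$ and $n$ exceed any required constant. Call a triple *heavy* if it is visited at least $n$ times.

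*Step 1: a good policy finds most hidden actions.* Under any policy, the state at level $h\in\{1,\dots,G\}$ is uniform given that it is ordinary. It is ordinary with probability at most $(1-1/H)^{h-1}$. The policy that always plays $a_i$ attains this probability, which is at least $3/4$. Reaching $s_{\rm good}$ earns $H-1-G\ge H/2$. Therefore
$$V^*-V^\pi\ge\frac H2\cdot\frac34\cdot\frac1m\cdot\frac\Delta{2H}\cdot\#\{i:x_i=1,\ \pi(i)\ne a_i\}.$$
Since $D\ge mH/8$ and $\Delta=1000\epsilon/H$, an $\epsilon$-optimal policy misses $a_i$ in at most $0.05D$ of the cells with $x_i=1$.

*Step 2: many triples are heavy.* Let $B_i=\{a:y_{i,a}=0\}$, so that $|B_i|\ge2$. Form a *shortlist* for each cell. It contains the first $\lfloor|B_i|/4\rfloor$ actions of $B_i$ to become heavy, or all that do if there are fewer. At the end of the run, add $\pi(i)$ if it belongs to $B_i$ and is not heavy. The shortlist has at most $\lfloor|B_i|/4\rfloor+1\le|B_i|/2$ elements.

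Condition on all $a_i$, $a_i'$ and $y$. Mark the triple $(i,a_i)$ when $a_i$ enters the shortlist. This rule is $n$-early, and the Fisher information of $x_i$ is at most $2\Delta^2/H$. By Lemma 5.2, outside an event of probability $0.03$, a successful run has
$$N_1-N_0\le C(\sqrt D+\sqrt{2c_1}\,D)\le0.01D.$$

To bound $N_0$, condition instead on $x$, $y$ and the actions $a_i$ of the cells with $x_i>0$. These determine the MDP. By symmetry, the remaining $a_i$ are independent and uniform in their sets $B_i$. They are also independent of the run and the shortlists. Hence $N_0$ is stochastically dominated by $\mathrm{Bin}(D,1/6)$.

The size $|B_i|$ has law $2+\mathrm{Bin}(A-2,1/3)$. For a small $c_2$ we have $\Pr[|B_i|<c_2A]\le0.01$: the probability is zero if $A\le2/c_2$, and Chebyshev's inequality applies otherwise. For large $D$, the following therefore hold together with probability at least $0.99$:

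- $N_0\le0.17D$;
- at least $0.33D$ cells have $x_i=1$;
- at most $0.05D$ cells have $|B_i|<c_2A$.

On these events, a successful run has $N_1\le0.18D$. By Step 1, at least $(0.33-0.18-0.05)D=0.1D$ cells have $\pi(i)=a_i$ with $a_i$ absent from the shortlist. In such a cell, $a_i$ became heavy after $\lfloor|B_i|/4\rfloor$ other actions did. Hence at least $c_3DA$ triples of cells are heavy, where $c_3=c_2/80$.

The run thus reads at least $c_3DAn$ samples from cells, which proves the generative bound. An episode visits at most $G$ cells, so an online run has $\Omega(\lambda SAH^3/\epsilon^2)$ episodes.

*Step 3: many of these samples end their episodes.* Let $C_1$ be large. If $DA/L\le C_1\lambda_0$, then $S^2A^2H^2/L=O(\lambda SAH)$, and Step 2 already proves the theorem. Otherwise $A\ge C_1$ and $DA/L\ge C_1$. For a small $c_4$, set
$$n'=\min\{n,\lfloor c_4DA/L\rfloor\}.$$
We may assume that $n'$ also exceeds any required constant.

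Condition on all $a_i$, $a_i'$ and $x_i$. Let $\mathcal J$ consist of the $D(A-2)$ triples $(i,a)$ with $a\notin\{a_i,a_i'\}$, with parameters $y_{i,a}$. Their Fisher information is at most
$$\frac{y^2}{1/(2H)+y^2/2}+\frac{y^2}{1/4}\le6.$$
Mark each at its $n'$-th visit, and let $N_0,N_1$ now refer to this rule. On the events of Step 2, at least $c_3DA-2D\ge c_3DA/2$ triples are marked. By Lemma 5.2, outside a further event of probability $0.03$,
$$N_0-N_1\le C\big(\sqrt{DA}+\sqrt{6c_4}\,DA\big)\le c_3DA/4.$$
Let $N_+\ge N_1$ count the marked triples with $y_{i,a}>0$. Then $N_0+N_+\ge c_3DA/2$ and $N_0-N_+\le c_3DA/4$, so $N_+\ge c_3DA/8$.

Call a triple *faint* if $y_{i,a}>0$ but fewer than $c_5n'$ of its first $n'$ tape entries equal $s_{\rm bad}$. Split according to whether $y_{i,a}<2\sqrt{c_5}$. A Chernoff bound shows that a triple is faint with probability at most $\sqrt{c_5}+e^{-c_5n'/4}$. For small $c_5$ and large $n'$, this is at most $c_3/1600$. By Markov's inequality, with probability at least $0.99$ there are at most $c_3DA/16$ faint triples.

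The run therefore contains at least $(c_3DA/16)\,c_5n'$ transitions from a cell to $s_{\rm bad}$. Each episode contains at most one such transition, so the number of episodes is
$$\Omega(DAn')=\Omega\left(\min\left\{\lambda\frac{SAH^4}{\epsilon^2},\ \frac{S^2A^2H^2}{\log k}\right\}\right).$$
All the events used hold together with probability at least $0.5-0.08>1/4$. ∎

## B Missing Proofs in Section 6

**Proof of Lemma 6.1.** *Seeding.* Let the seed contain the coins used to generate batches. Let it also contain an independent $\mathrm{Exp}(1)$ variable $E_z$ for each round and each possible message $z$. If the message has law $p$ given the data and earlier messages, choose the minimizer of $E_z/p(z)$. The minimizer has law $p$, so a random seed reproduces the original algorithm.

Fix $M$, and let $q$ be the message law obtained from the reference draws. Define a hybrid algorithm that replaces every unstable draw by its reference draw, and call its message law $\bar p$.

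Let $\mathrm{TV}$ be the total variation distance between $p$ and $\bar p$. The two races both select $z$ with probability
$$\Big(\sum_{z'}\max\Big\{\frac{p(z')}{p(z)},\frac{\bar p(z')}{\bar p(z)}\Big\}\Big)^{-1}\ge\frac{\min\{p(z),\bar p(z)\}}{1+\mathrm{TV}}.$$
They therefore disagree with probability at most $2\,\mathrm{TV}$. Also, $\mathrm{TV}$ is at most the conditional probability of an unstable draw in this round. Sum over the rounds until the first disagreement or unstable draw. This shows that the two algorithms, run with a common seed and common tapes, differ with probability at most $3\delta/40$.

*A list for each seed.* Put $I_t=4m_t\gamma_t^2$. Each hybrid draw has $\chi^2$-divergence at most $(e^{\gamma_t}-1)^2\le4\gamma_t^2$ from its reference law. By induction over the draws, $\chi^2:=\sum_z\bar p(z)^2/q(z)-1$ satisfies $1+\chi^2\le e^{I_t}$.

Let $j_t$ be the rank of the hybrid's message when messages are sorted by $E_z/q(z)$. Given $M$ and the seed, the ranks determine all messages and hence the trace.

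Condition on the winner $z$, and write $u=\bar p(z)/q(z)$. The winning time $\zeta=E_z/\bar p(z)$ is $\mathrm{Exp}(1)$. For $z'\ne z$, the differences $E_{z'}-\zeta\bar p(z')$ are $\mathrm{Exp}(1)$ and independent of $\zeta$. Message $z'$ is ranked ahead of $z$ when $E_{z'}<\zeta uq(z')$. Thus
$$\mathbb E[j_t-1\mid z]\le\sum_{z'}\big(uq(z')-\bar p(z')\big)_+\le(u-1)_++\mathrm{TV}(\bar p,q).$$
Averaging over $z\sim\bar p$ bounds the right side by $\chi^2+2\,\mathrm{TV}(\bar p,q)\le\chi^2+\chi$. Since $\chi/(1+\chi^2)\le\sqrt{I_t}$, we get $\mathbb E[j_t]\le e^{I_t+\sqrt{I_t}}$ conditionally on the past and the data.

Define $\Gamma=j_{R+1}\prod_{t\le R}\big(1+R(j_t-1)\big)$. Taking conditional expectations round by round and using $1+Rx\le(1+x)^R$ gives
$$\mathbb E\,\Gamma\le\exp\Big(\ell+\sqrt\ell+R\sum_{t\le R}\big(I_t+\sqrt{I_t}\big)\Big)\le e^{4\ell}.$$
So $\Gamma\le8e^{4\ell}/\delta$ except with probability $\delta/8$. The sum of $\Gamma^{-2}$ over all rank sequences is at most $2\prod_{t\le R}(1+2/R^2)\le15$. Only $O(e^{8\ell}/\delta^2)$ rank sequences therefore satisfy this bound.

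Their traces form a list for the given seed and MDP. Averaged over the seed, the original algorithm misses this list or fails to be $\epsilon/2$-optimal with probability at most $\delta/4$.

*Few seeds.* Let $K$ bound the number of observed transitions. Choose a net of transition models that approximates every row within $\ell_1$-distance $\min\{\delta/(4K),\epsilon/(4H^2)\}$. It has size $\exp(O(S^2AH\iota))$.

Draw $N=CS^2AH\iota/\delta$ independent seeds. For each model in the net, their average failure probability exceeds $\delta/2$ with probability at most $e^{-N\delta/12}$. Some choice of seeds is therefore good for the whole net. The learner fixes such a choice and uses one of these seeds uniformly at random.

For an arbitrary $M$, take the union of the $N$ lists of a nearest model in the net. The laws of the two runs differ by at most $\delta/4$ in total variation, and policy values differ by at most $\epsilon/4$. This proves the lemma. ∎

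**Proof of Lemma 6.2.** The function $V_{h+1}$ takes values in $[0,H]$ and is independent of the level-$h$ samples. Let $q_a,\sigma_a,\beta_a,\psi_a$ be the quantities of Algorithm 1 computed from the true transition law.

For $N\ge2$ i.i.d. samples in $[0,H]$, Theorem 10 of Maurer and Pontil (2009) gives $|\hat\sigma_a-\sigma_a|\le H\sqrt{2\iota/(N-1)}$ except with probability $2e^{-\iota}$. Together with Bernstein's inequality, this shows that with high probability all triples satisfy
$$|\hat q_a-q_a|\le C\gamma\beta_a,\qquad|\hat\beta_a-\beta_a|\le C\gamma\beta_a.$$
Consequently $|\hat\psi_a-\psi_a|\le C\gamma(1+|\psi_a|)$. The clipped loss depends only on the values of $\hat\psi$ clipped to $[2,4]$, so it is within $O(\gamma)$ of its reference. Stability follows from (S2).

Take an action maximizing $\hat q_a-3\hat\beta_a$ and a grid point nearest to that maximum. This pair has loss at most $1/2$. By (S1), with high probability every selected pair has $\hat\psi_a(v)>2$, and $\hat\psi_{a'}(v)<4$ for all $a'$. For small $\gamma$ this gives
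$$q_{a'}-5\beta_{a'}\le V_h(s)\le q_{\pi_h(s)}\qquad\text{for all }a'\text{ and }(s,h)\notin U.\tag{2}$$
By backward induction, $V_h$ is at most the value function of $\pi$. In particular $\hat q_a\le H$, so the maximum above lies within the range of the grid.

Now follow the optimal policy. Write $PV_{h+1}$, $\sigma$ and $\beta$ for the quantities at its current triple, and put $B=\mathbb E\sum_{h<\tau}\beta$ and $\Sigma=\mathbb E\sum_{h<\tau}\sigma^2$. Summing the left inequality of (2) yields
$$V^*-V^\pi\le H\Pr[\tau<H]+5B.$$
The same inequality gives $(V_h-PV_{h+1})_+\le V_h-PV_{h+1}+5\beta$. Telescoping twice,
$$\Sigma\le H^2+\mathbb E\sum_{h<\tau}\big(V_h^2-(PV_{h+1})^2\big)\le H^2+2H(H+5B).$$
Apply Cauchy–Schwarz separately before and after $\tau'$, using $\sigma\le H$ in the second part:
$$B\le\sqrt{\Xi'(3H^2+10HB)}+\sqrt{\Xi H^3\Pr[\tau'<\tau]}+H\Xi.$$
Finally, $\sqrt{10HB\Xi'}\le B/2+5H\Xi$. Rearranging proves the lemma. ∎

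**Proof of Corollary 6.3.** Run Algorithm 1 with $U=\emptyset$, $n=CH^3/\epsilon^2$ and $\gamma^{-2}=C\iota^2(1+SH/\ell)=\tilde O(\lambda)$. Lemma 6.2 with $\tau'=\tau=H$ gives an $\epsilon/2$-optimal policy. There are $SH$ draws, so Lemma 6.1 applies with $R=0$. ∎

## C Missing Proofs in Section 7

**Lemma C.1.** *The functions in (1) have the following properties.*

1. *For any policy and starting state $x$, the expected weight collected up to and including the first unknown state is at most $eV(x)$. Also, $\sum_{h(x)=h}d^\pi(x)V(x)\le e\Phi$ for every policy $\pi$ and layer $h$.*
2. *There are numbers $0\le\varphi(x)\le w(x)d^{\pi_w}(x)$, summing to $\Phi$, such that promoting any set $F$ decreases $\Phi$ by at least $\frac\eta2\sum_{x\in F}\varphi(x)$.*

*Proof.* We have $Q(x,a)\le A^{1/\alpha}V(x)\le e^{1/H}V(x)$. Induction over the layers gives part 1.

For part 2, first hold the set of known states fixed. Then $\Phi$ is a smooth monotone function of the positive weights, homogeneous of degree one. Put $\varphi(x)=w(x)\,\partial\Phi/\partial w(x)$. These numbers sum to $\Phi$ by Euler's identity.

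By the chain rule, $\partial\Phi/\partial w(x)$ is a sum over paths to $x$ through known states. Each term is a product of transition probabilities and at most $H$ factors of the form
$$\frac{\partial V(x')}{\partial Q(x',a)}=\frac1{A_{x'}}\Big(\frac{Q(x',a)}{V(x')}\Big)^{\alpha-1}.$$
By the power mean inequality, these factors sum over $a$ to at most $1$. Each is thus at most $\pi_w(a\mid x')$, which proves the bound on $\varphi(x)$.

Multiply the weights in $F$ by $e^{-t}$, where $0\le t\le\eta$. Each $Q$ and $V$ is multiplied by a number in $[e^{-\eta},1]$. Each $\varphi(x)$ therefore retains at least a fraction $e^{-\eta\alpha H}\ge1/2$ of its value. Integrating in $t$ gives the claimed decrease.

An actual promotion differs from this rescaling only at states that become known. We always have $V(x)\le2(H-h(x))$. At such a state in layer $h$, the new $Q$-values are therefore at most $2(H-h)-1\le2(H-h)e^{-\eta}$. By monotonicity, the actual decrease is at least as large. ∎

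**Proof of Lemma 7.1.** Each iteration consists of $H+1$ rounds and $O(THW)$ episodes, and $T=\tilde O(H^2)$. This gives the resource bounds. Abbreviate $\tilde d=d^{\tilde\pi}$.

*Accuracy and stability.* Say that a *failure* occurs if any of the following is violated:

- **(a)** Step 1 obtains its samples, and $|(\hat P-P)(x,a)V|\le\gamma_0Q(x,a)$ at all known states.
- **(b)** Every empirical frequency satisfies $|\hat d(x)-\tilde d(x)|\le\gamma_0(\tilde d(x)+\kappa/H^2)$.
- **(c)** Every call to Round returns a number within a factor $2$ of its argument.

Under (a), backward induction gives $\hat Q=e^{\pm2H\gamma_0}Q$ and $\hat V=e^{\pm2H\gamma_0}V$. Hence $\hat\pi=e^{\pm4\alpha H\gamma_0}\pi_w$. The action draws are therefore $\gamma$-stable, and $d^{\hat\pi}\ge e^{-\gamma H}d^{\pi_w}\ge d^{\pi_w}/2$.

Under (a) and (b), every argument of Round is within a factor $e^{\pm O(H\gamma_0)}$ of its true value. These draws are $\gamma$-stable by (S2). Under (c), their results are within a factor $4$ of the true values. So, in the absence of failure,
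$$m(x)\ge\frac{\Lambda\tilde d(x)V(x)}{4(\Phi+\theta)},\tag{3}$$
$$\tilde d(x)w(x)\ge32\kappa A_x\ \Longrightarrow\ x\text{ is promoted}\ \Longrightarrow\ \tilde d(x)w(x)\ge\kappa A_x.\tag{4}$$
By Lemma C.1(1), the numbers $m(x)$ in a layer also sum to at most $4(X+e\Lambda)$.

Suppose that no failure has occurred so far. Just before its last promotion, a known state $x$ had weight at most $4Hw(x)$. By (4), Step 1 visits each pair $(x,a)$ at least $W\kappa/(4Hw(x))\ge4n_0/w(x)$ times in expectation. By a Chernoff bound, the required samples are available except with probability $e^{-\iota}$.

The function $V\le2H$ is fixed before these samples are drawn. Bernstein's inequality, applied to the first $\lceil n_0/w(x)\rceil$ fresh tape entries, bounds the error in (a) by $\gamma_0P(x,a)V+CH\iota w(x)/(\gamma_0n_0)\le\gamma_0Q(x,a)$. Bernstein's inequality also gives (b), and (S1) gives (c). Each of these polynomially many events fails with probability $O(e^{-\iota})$. The probability of any failure is thus at most $\delta/400$.

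*Progress.* Suppose an iteration starts with $\Phi\ge\theta/e$. Call a state $z$ *important* if
$$\varphi(z)\ge\frac\Phi4\max\Big\{\frac1X,\frac{A_z}Y\Big\}.$$
The important states have total $\varphi$ at least $\Phi/2$. Fix one of them, and condition on Step 1 having no failure.

Let $f(x)$ be $w(z)$ times the probability that $\hat\pi$ goes from $x$ to $z$ through known states. Define $f(x,a)$ in the same way with first action $a$. By Lemma C.1(1), $f(x,a)\le eV(x)$. As Step 2 proceeds, the sums
$$\mathcal M_h=\sum_{h(x)=h}\tilde d(x)f(x),\qquad 0\le h\le h(z),$$
form a martingale. It starts at $\mathcal M_0=w(z)d^{\hat\pi}(z)\ge\varphi(z)/2\ge\Phi/(8X)$ and ends at $w(z)\tilde d(z)$. Stop it if a failure occurs. By (3) and $\Phi+\theta\le4\Phi$, the conditional variance of an increment is at most
$$\sum_{h(x)=h,\ x\text{ known}}\frac{\tilde d(x)^2\,eV(x)f(x)}{m(x)}\le\frac{16e\Phi}\Lambda\mathcal M_h.$$
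The total variance is at most $16eH\Phi\mathcal M_0/\Lambda\le\mathcal M_0^2/16$. By Chebyshev's inequality, with probability at least $3/4$ either a failure occurs or
$$w(z)\tilde d(z)\ge\frac{\varphi(z)}4\ge\frac{\theta A_z}{16eY}\ge32\kappa A_z.$$
By (4), with probability at least $3/4$ either a failure occurs or $z$ is promoted.

Let $\Psi=\Phi$ as long as $\Phi\ge\theta/e$ and no failure has occurred, and let $\Psi=0$ afterwards. By Lemma C.1(2), $\Phi$ never increases, and each iteration multiplies $\mathbb E\Psi$ by at most $1-3\eta/16\le1-\eta/6$. Initially $\Psi=2H$. After $T$ iterations, Markov's inequality gives $\Pr[\Psi>0]\le2eHe^{-2\iota}/\theta\le e^{-\iota}$. Thus, with high probability, there is no failure and the final $\Phi$ is below $\theta/e$.

*The output.* Use the final weights to define $U=\{x:w(x)>1/2\}$. This set contains all unknown states. Let $\mu$ be the uniform mixture of the $T$ policies $\tilde\pi$.

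If $x\notin U$ was promoted $i$ times, then $e^{\eta i}=1/w(x)\ge2$. By (4) and $\eta\le1/4$, the mixture reaches $x$ with probability at least
$$\frac{\kappa A_x}T\sum_{j=1}^{i-1}e^{\eta j}\ge A_x\rho(x),\qquad\text{where }\rho(x):=\frac\kappa{4\eta Tw(x)}=\Theta\Big(\frac\theta{\iota Yw(x)}\Big).$$
This proves part 1 and the lower bound on $\rho$. By Lemma C.1(1), any policy collects expected weight at most $e\Phi\le\theta$ up to and including its first state in $U$. Parts 2 and 3 follow. ∎

**Proof of Theorem 7.2.** We describe two staged algorithms and use the cheaper one. In both, exploration occupies $R=\tilde O(H^3)$ rounds and planning occupies the last round.

Each call to Algorithm 2 uses $\gamma^{-2}=CR^4H(1+X/\ell)$. It meets the requirement of Lemma 6.1 and costs
$$\tilde O\big(H^{24}(1+X/\ell)\,Y/\theta\big)\tag{5}$$
episodes. Algorithm 1 uses the parameter $\gamma_*$ given by $\gamma_*^{-2}=C\iota^2(1+SH/\ell)=\tilde O(\lambda)$, which meets the requirement for the last round.

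*Covering states.* Run Algorithm 2 on the state-level pairs of $M$, with $X=SH$, $Y=SAH$ and $\theta=c\epsilon/H$. This gives $\mu$, $U$ and $\rho$. By (5) it costs $\tilde O(\lambda SAH^{26}/\epsilon)$ episodes.

Let $\bar K=C\iota SAH^4/\epsilon^2$. Run $C\bar K\iota/\gamma_*^2$ further episodes, each following $\mu$ but taking a uniform action at a uniform level. Each such episode visits a pair $(x,a)$ with $x\notin U$ with probability at least $\rho(x)/H$. Set
$$n(x,a)=\bar K\rho(x)/H\ge1.$$
With high probability, these episodes reveal the first $\lceil n(x,a)\iota/\gamma_*^2\rceil$ fresh entries of every such tape. Run Algorithm 1 on these entries, filling in any missing ones arbitrarily. Given the exploration phase, the tape prefixes have fixed lengths and are independent, so Lemma 6.2 applies to them.

Lemma 7.1 gives $\Pr[\tau<H]\le2\theta$ and $\Xi\le C\iota SAH^2/\bar K\le c\epsilon^2/H^2$. With $\tau'=\tau$, the output is $\epsilon/2$-optimal. The total cost is
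$$\tilde O\big(\lambda SAH^4/\epsilon^2+\lambda SAH^{26}/\epsilon\big).$$

*Covering state-action pairs.* Obtain $\mu$, $U$ and $\rho$ as above. Now split each step of $M$ in two: action $a$ at $x$ leads to a new state $(x,a)$, whose single action has transition law $P(x,a)$. The split MDP has $2H$ layers and $X,Y\le2SAH$. Its policies and episodes correspond exactly to those of $M$.

Run Algorithm 2 on the split MDP with tolerance $1/(2H^2)$ to obtain $\mu'$, $U'$ and $\rho'$. By (5) this costs $\tilde O(SAH^{27}+S^2A^2H^{28}/\log k)$ episodes.

This time let $\bar K=C\iota SAH^3/\epsilon^2$. Collect a batch from $\mu$ as before and an equally large batch from $\mu'$. Set $\rho'=0$ on $U'$, and run Algorithm 1 with ignored set $U$ and
$$n(x,a)=\bar K\big(\rho(x)/H+\rho'(x,a)\big)\ge1.$$
Let $\tau'$ be the minimum of $\tau$ and the first level $h$ at which $x_h$ or $(x_h,a_h)$ lies in $U'$. Lemma 7.1 gives
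$$\Pr[\tau<H]\le c\epsilon/H,\qquad \Xi\le c\epsilon^2/H,\qquad \Xi'\le c\epsilon^2/H^2,\qquad \Pr[\tau'<\tau]\le1/H^2.$$
By Lemma 6.2 and $\epsilon\le1$, the output is $\epsilon/2$-optimal. The total cost is
$$\tilde O\big(\lambda SAH^3/\epsilon^2+S^2A^2H^{28}/\log k+\lambda SAH^{27}/\epsilon\big).$$

Each version relies on at most four high-probability events, so it fails with probability at most $\delta/40$. Lemma 6.1 turns it into a $(k,\epsilon,\delta)$-learner with the same number of episodes. ∎
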